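\documentclass[review]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\jap}[1]{\langle #1\rangle}
\renewcommand{\P}{\mathrm P}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Does small area identify a filter? A smoothness transition in the
log-convolution model with a textured image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
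In the log-convolution model, the log-intensity of a spatial point process is
the convolution of a known image with an unknown filter $\beta$. When points
are recorded only in a window $W$, we ask whether $\beta$ is determined by the
information that $\{\beta\neq0\}$ has small area, nothing being known about the
position or shape of this set. For a periodic image containing a Gaussian
texture with a power-law spectrum, the answer depends on the smoothness of
$\beta$, which we measure by the weights $\exp\{\log^\theta(1+|k|)\}$ on its
Fourier coefficients. If $\theta>2$, a fixed filter of area less than $|W|$ is
almost surely the only such filter that produces its intensity. The bound $|W|$
is sharp for windows with null boundary and less than full measure. Under
infill asymptotics and a variance condition, the Poisson likelihood penalized
by the area then recovers the filter at rate $n^{-1/2+o(1)}$, and its support
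in measure. For small $\theta>0$ identifiability fails: on any window that is
not dense, the intensity of a bump filter is reproduced exactly by filters of
arbitrarily small area. The intermediate range, which includes H\"older
smoothness, is left open.
\end{abstract}

\begin{keyword}
Point processes \sep Convolution \sep Identifiability \sep Unknown support
\sep Uncertainty principle.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The intensity of a spatial point pattern often responds to the values of a
covariate over a whole neighbourhood of each location. To describe the
fixations of a person looking at an image $Z$, \citet{ccd} proposed the
log-convolution model
\begin{equation}\label{eq:model}
\log\rho(s)=(Z*\beta)(s),
\end{equation}
where the filter $\beta$ is an unknown function. They estimate the Fourier
coefficients of $\beta$ by an adaptive Lasso, so their notion of sparsity is
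spectral. Their discussion asks for a regularization that acts on $\beta$
itself, for example by making it compactly supported.

The spatial counterpart of the number of nonzero coefficients is
\[
\area(\beta)=|\{s:\beta(s)\neq0\}|,
\]
the size of the region over which the eye pools information. This paper is
about what that quantity can identify. If fixations are recorded on the whole
periodic image, and no Fourier coefficient of $Z$ vanishes, no constraint is
needed. Suppose however that they are recorded only in a window $W$, for
instance because a margin has been removed to avoid the wrap-around of the
periodic convolution. Many filters may then give the same intensity on $W$. Is
the true filter the one of smallest area? Counting pixels suggests that it is
when $\area(\beta)<|W|$. But the competing supports range over all measurable
sets, and they may be adapted to the image at every scale.

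Thresholds of this kind are familiar in signal processing. A time-varying
channel with known spreading support can be identified from a designed probe
when that support has area less than one \citep[see][and the references
therein]{pfander}. For unknown supports made of cells of a fixed grid,
\citet{hb} obtain the threshold $1/2$ for all channels and $1$ for almost all
channels, following the spectrum-blind sampling of \citet{fb}. For random
convolutions in finite dimension, restricted isometry estimates \citep{rn,kmr}
require logarithmically more observations than nonzero entries, so the
admissible area tends to zero as the pixels are refined. \citet{ok} show that,
at any fixed ratio, the normalized smallest singular value tends to zero even
when the support is a known interval. Arbitrary measurable supports are
classical in harmonic analysis \citep{benedicks}; see also the work on
universal sampling and completeness \citep{ou,bflt}. We know of no published
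result on random convolutions that covers them.

We show that the pixel count is right for sufficiently smooth filters and wrong
for continuous ones, and we find a scale of smoothness on which the change
takes place. Section~\ref{sec:background} describes this scale, the assumption
on the image, and a Poisson likelihood penalized by the area.
Section~\ref{sec:ident} contains the two main results. Theorem~\ref{thm:smooth}
gives uniqueness and almost Lipschitz stability up to the area $|W|$, for a
class of filters that contains all Gevrey functions. Theorem~\ref{thm:rough}
shows that, lower on the same scale, filters of arbitrarily small area can
imitate the true one exactly. Section~\ref{sec:infill} shows that in the smooth
case the penalized likelihood recovers the filter and its support. Proofs are
given in the appendices.

\section{Background, model and estimation}\label{sec:background}

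\subsection{Background and notation}

We work on the torus $\T=\R^d/\Z^d$, and all functions and distributions other
than the characters $\phi_k(s)=\exp(2\pi\mathrm i\,k\cdot s)$ are real. We
write $\hat u(k)$ for Fourier coefficients, $|E|$ for Lebesgue measure (called
area in every dimension) and $\#A$ for cardinality. Distances are taken in the
maximum norm, $\jap k=1+|k|$, and $E^\varrho$ is the open
$\varrho$-neighbourhood of $E$. The closed support of $u$ is $\supp u$. For
$\theta>0$ let
\[
\|u\|_A=\sum_{k\in\Z^d}|\hat u(k)|,\qquad
\|u\|_{(\theta)}=\sum_{k\in\Z^d}|\hat u(k)|\exp(\log^\theta\jap k),\qquad
\cA_\theta=\{u:\|u\|_{(\theta)}<\infty\}.
\]
The spaces $\cA_\theta$ decrease with $\theta$ and consist of continuous
functions. The value $\theta=1$ corresponds to a finite order of smoothness,
and $\cA_\theta\subset C^\infty$ for $\theta>1$.

We call $u$ a \emph{Gevrey function} with exponent $\nu>0$ if
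$|\hat u(k)|\le C\exp(-|k|^\nu)$. Gevrey functions form an algebra contained in
every $\cA_\theta$. Every interval centred at $0$ supports an even probability
density whose Fourier transform is nonnegative and $O\{\exp(-|x|^{2/3})\}$; it
is obtained as an infinite convolution of uniform densities \citep{ingham}.
Taking tensor products, we get for each small $\varrho$ an even probability
density $w$ on $\T$, supported in the open ball of radius $\varrho$, such that
\[
0\le\hat w(k)\le C\exp(-|k|^{2/3}).
\]
We call $w$ a \emph{bump} of radius $\varrho$.

\subsection{The log-convolution model on a window}

Some condition on the image is necessary: a constant image reveals only
$\int\beta$. We take $Z$ to be a fixed picture plus a stationary Gaussian
texture, which may be arbitrarily faint. Let $g(k)$ be the Fourier coefficients
of real white noise. Thus $g(-k)=\overline{g(k)}$, $g(0)$ is standard real
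Gaussian, the other $g(k)$ are standard complex Gaussian, and distinct pairs
$\{k,-k\}$ are independent. Our conditions are gathered in one assumption.

\begin{itemize}
\item[{[H]}] $\hat Z(k)=\jap k^{-a}\xi(k)$ with $a>0$ and
$\xi(k)=\zeta(k)+\sigma(k)g(k)$. The sequences $\zeta$ and $\sigma$ are
nonrandom and bounded, $\zeta(-k)=\overline{\zeta(k)}$, $\sigma(-k)=\sigma(k)$,
and $\inf_k\sigma(k)>0$.
\end{itemize}

This covers periodic Mat\'ern fields. The image is a function when $a>d/2$ and
a distribution otherwise. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:as}
\sup_k|\hat Z(k)|<\infty\qquad\text{and}\qquad\inf_k\jap k^{d}|\xi(k)|>0 .
\end{equation}
In particular, convolution with $Z$ is bounded for the norms $\|\cdot\|_A$ and
$\|\cdot\|_{(\theta)}$.

The image is known. Given $Z$, we observe a point process $\mathbf X_n$ on a
measurable window $W\subset\T$, with intensity $n\exp(Z*\beta^*)$. The factor
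$n$ is known and tends to infinity, while $W$ and $Z$ stay fixed.

\subsection{Regularized estimation procedure}

Up to a constant, the Poisson log-likelihood is
\[
\ell_n(\beta)=\sum_{s\in\mathbf X_n}(Z*\beta)(s)-n\int_W\exp\{(Z*\beta)(s)\}\,\dd s .
\]
Given $\theta$ and $L$, let $\tilde\beta_n$ be a measurable maximizer of
\begin{equation}\label{eq:Qn}
n^{-1}\ell_n(\beta)-\lambda_n\area(\beta)\quad\text{over }\|\beta\|_{(\theta)}\le L,
\qquad\text{where }\lambda_n=n^{-1}\exp(\sqrt{\log n}).
\end{equation}
The maximum is attained, because the ball is compact for $\|\cdot\|_A$ and the
area is lower semicontinuous. The procedure uses no information on the
position, shape or size of the support.

\section{Identifiability results}\label{sec:ident}

\subsection{Smooth filters}

\begin{theorem}\label{thm:smooth}
Assume [H], let $\theta>2$, and let $\beta^*\in\cA_\theta$ be nonrandom. With
probability one, both of the following statements hold.

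(i) For all $\eta,L>0$ there is a finite $C$ such that, for every measurable
$W\subset\T$ and every $\beta$ with $\|\beta\|_{(\theta)}\le L$ and
$\area(\beta)\le|W|-\eta$,
\begin{equation}\label{eq:stab}
\|\beta-\beta^*\|_\infty\le C\Delta\exp\big(C|\log\Delta|^{2/\theta}\big),
\qquad\Delta=\|Z*(\beta-\beta^*)\|_{L^2(W)} .
\end{equation}
The right-hand side is read as $0$ when $\Delta=0$. The constant may depend on
$Z$, $\theta$, $\beta^*$, $\eta$ and $L$, but not on $\beta$ or $W$.

(ii) For every $W\subset\T$ and every open set $S$ with $|S|>|\overline W|$,
there is a nonzero Gevrey function $h$, supported in $S$, such that $Z*h=0$ on
$W$.
\end{theorem}

Taking $\beta^*=0$ and $W=\{Z*\beta=0\}$ in (i) gives an uncertainty principle.
Almost surely, for $\theta>2$,
\begin{equation}\label{eq:up}
\area(\beta)+\area(Z*\beta)\ge1\qquad\text{for all nonzero }\beta\in\cA_\theta .
\end{equation}
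It has the additive form of the inequality of \citet{tao} for the Fourier
transform on cyclic groups of prime order.

Suppose now that $|\partial W|=0$ and $0<|W|<1$. Theorem~\ref{thm:smooth} gives
two sharp thresholds in $\cA_\theta$, $\theta>2$.

The first concerns a filter $\beta^*$ that does not depend on the texture. If
$\area(\beta^*)<|W|$, then almost surely no other filter of area less than
$|W|$ has the same intensity on $W$. The bound cannot be replaced by any
$\tau>|W|$: choose an open $S\supset\{\beta^*\ne0\}$ with $|W|<|S|<\tau$, and
consider $\beta^*+h$.

The second concerns all filters at once. By \eqref{eq:up}, distinct filters of
area less than $|W|/2$ have distinct intensities on $W$. This fails for any
larger bound. Indeed, let $S$ consist of two separated slabs, each of area
slightly above $|W|/2$. Gevrey cutoffs split $h$ as $h_1-h_2$ with one term in
each slab, and $h_1$, $h_2$ have the same intensity on $W$.

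A mollification extends uniqueness to rough filters, provided that their size
is measured by the closed support. This includes the point masses, for which
\eqref{eq:model} is the log-linear model.

\begin{corollary}\label{cor:closed}
Assume [H], let $W$ be open and let $\beta^*$ be a nonrandom distribution.
Almost surely, every distribution $\beta$ with $|\supp\beta|<|W|$ and
$Z*\beta=Z*\beta^*$ on $W$ is equal to $\beta^*$.
\end{corollary}

\subsection{Less smooth filters}

Corollary~\ref{cor:closed} might suggest that smoothness plays only a technical
role in Theorem~\ref{thm:smooth}. The next result shows that it cannot be
dispensed with.

\begin{theorem}\label{thm:rough}
Assume [H] and $\overline W\ne\T$. With probability one, both of the following
statements hold for every $\varepsilon>0$.

(i) For every $\beta^*$ with $\|\beta^*\|_A<\infty$ there is a continuous
$\beta$, with $\|\beta\|_A<\infty$, such that $\area(\beta)\le\varepsilon$ and
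$Z*\beta=Z*\beta^*$ on $W$.

(ii) If $\beta^*$ is a Gevrey function with exponent $\nu$, then $\beta$ can be
chosen in $\cA_{\theta_0}$, where $\theta_0>0$ depends only on $d$ and $\nu$.
\end{theorem}

Apply (ii) to a bump $\beta^*$ of small radius, with
$\varepsilon<\area(\beta^*)$. Then $\beta-\beta^*$ is a nonzero element of
$\cA_{\theta_0}$, of arbitrarily small area, whose convolution with $Z$
vanishes on $W$. Here $W$ may be the complement of a small ball. So the infimum
of the left-hand side of \eqref{eq:up} is $1$ for $\theta>2$ and $0$ for small
$\theta>0$.

Measuring size by the closed support does not remove the statistical
difficulty. The filter $\beta$ is constructed as a limit in $\cA_{\theta_0}$ of
smooth filters whose closed supports have area at most $\varepsilon$. For each
fixed $n$, the corresponding Poisson laws converge in total variation to the
law under $\beta^*$, although $\beta\ne\beta^*$. Hence no estimator is
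uniformly consistent over the filters in a ball of $\cA_{\theta_0}$ with
$|\supp\beta|\le\tau$, however small $\tau>0$ is. For open $W$ and
$\tau<|W|/2$, this class is nevertheless identifiable by
Corollary~\ref{cor:closed}.

\section{Infill asymptotic results}\label{sec:infill}

As in \citet{ccd}, the process need not be Poisson. We assume that, given $Z$,
there is a constant $C$ such that
\begin{equation}\label{eq:var}
\Var\sum_{s\in\mathbf X_n}\varphi(s)\le Cn\int_W\varphi^2
\qquad\text{for all $n$ and all continuous }\varphi .
\end{equation}
This holds for Poisson processes. By the Campbell formulas it also holds
whenever the pair correlation function $g_n$ satisfies
$\sup_s\int_W|g_n(s,t)-1|\,\dd t=O(1/n)$.

\begin{theorem}\label{thm:est}
Assume [H] and \eqref{eq:var}, and let $\theta>2$. Let $\beta^*$ be nonrandom,
with $\|\beta^*\|_{(\theta)}\le L$ and $\area(\beta^*)<|W|$. For almost every
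image $Z$, the estimator \eqref{eq:Qn} satisfies the following as $n\to\infty$.

(i) $\|\tilde\beta_n-\beta^*\|_\infty=O_\P(n^{-1/2+\varepsilon})$ for every
$\varepsilon>0$.

(ii) The area of the symmetric difference of $\{\tilde\beta_n\ne0\}$ and
$\{\beta^*\ne0\}$ tends to $0$ in probability.
\end{theorem}

Statement (ii) is a spatial counterpart of the selection consistency that
\citet{ccd} prove for finitely many Fourier coefficients. The penalty has an
additional role here. If $|\overline W|<1$, Theorem~\ref{thm:smooth}(ii) shows
that the likelihood is constant along some nonzero directions, so it is the
penalty that singles out $\beta^*$.

\section{Discussion}

For a textured image seen through a window, small area identifies a filter of
class $\cA_\theta$ when $\theta>2$, and it does not when $\theta$ is small. We
have not located the transition between these two ranges. In particular, we do
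not know whether \eqref{eq:up} holds for all H\"older filters, or even for all
$C^\infty$ filters.

The exponent $2$ comes from a finite-dimensional estimate,
Proposition~\ref{prop:finite}. For a Gaussian circulant matrix of odd order
$N$, it shows that with probability tending to one, \emph{all} submatrices with
at least $\eta N$ more rows than columns have smallest singular value at least
$\exp(-C_\eta\log^2N)$. A polynomial bound in that proposition would give
uniqueness for $C^\infty$ filters. Finally, the criterion \eqref{eq:Qn} is not
concave, and we have not addressed its numerical maximization.

\appendix

\section{Smooth filters}

\subsection{Notation and a counting lemma}

We sort vectors by the sizes of their coordinates and compare the size of a net
with a small-ball probability, as is usual for random matrices \citep{rv,cook}.
The difficulty is that there are exponentially many supports, while a filter
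with few large Fourier coefficients meets very little randomness.
Lemma~\ref{lem:count} resolves this: when there are $J$ large coefficients,
only $J$ points of the zero set need to be specified. Its determinant
inequality is a variant of the one behind the geometric Brascamp--Lieb
inequality \citep{ball}.

Let $M\ge1$ and $N=(2M+1)^d$. Let $\cP_M$ be the space of real trigonometric
polynomials with frequencies $|k|\le M$. For $t\in\T$, let
$\Gamma=t+(2M+1)^{-1}\Z^d$, a grid of $N$ points of $\T$. A \emph{profile} is a
family $(m_k)_{|k|\le M}$ of nonnegative integers, not all zero, with
$m_{-k}=m_k$. We associate with it
\[
A=\{k:m_k>0\},\qquad J=\#A,\qquad F=\sum_km_k .
\]
In this subsection and the next, $C$ depends only on $d$ and the constants in
[H].

\begin{lemma}\label{lem:count}
Fix a profile, a function $b:\Gamma\to\R$ and $\alpha\in[0,1]$. Let
$\cK(b,\alpha)$ be the set of $p\in\cP_M$ such that $|\hat p(k)|\le e^{m_k}$
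for all $k$, and $|p-b|\le1$ at $\alpha N$ or more points of $\Gamma$. Then
$\cK(b,\alpha)$ has a subset of cardinality at most $N^{CJ}e^{(1-\alpha)F}$
which contains, for each $p\in\cK(b,\alpha)$, an element $p'$ with
$|\hat p(k)-\hat p'(k)|\le1$ for all $k\in A$.
\end{lemma}

\begin{proof}
Let $V\subset\cP_M$ be the subspace with frequencies in $A$, equipped with the
$L^2$ norm. Its dimension is $J$. Let $D$ be the operator on $V$ that
multiplies the $k$th coefficient by $e^{m_k}$. For $E\subset\Gamma$, define
symmetric operators $H_E$ and $Q_E$ on $V$ by
\[
\langle H_Ev,v\rangle=N^{-1}\sum_{s\in E}v(s)^2,\qquad Q_E=D^{-2}+H_E .
\]
By discrete orthogonality, $0\le H_E\le H_\Gamma=I$. Computing in the basis of
sines and cosines gives $\tr(H_E\log D)=F\,\#E/N$.

Let $u_1,\dots,u_J$ be an orthonormal eigenbasis of $I+H_E^{1/2}D^2H_E^{1/2}$,
and put $z_i=H_E^{1/2}u_i$, so that $\|z_i\|\le1$. By Jensen's inequality, the
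$i$th eigenvalue is at least
\[
(1-\|z_i\|^2)+\sum_ke^{2m_k}|\hat z_i(k)|^2\ge\exp\Big\{2\sum_km_k|\hat z_i(k)|^2\Big\}.
\]
The product of the right-hand sides is $\exp\{2\tr(H_E\log D)\}$. Hence, if
$\#E\ge\alpha N$,
\[
\det Q_E=e^{-2F}\det(I+H_E^{1/2}D^2H_E^{1/2})\ge e^{-2(1-\alpha)F}.
\]
The operator $Q_E$ is a sum of at most $2N$ positive semidefinite operators of
rank at most one: $J$ from $D^{-2}$, and one for each point of $E$. By the
Cauchy--Binet formula, $\det Q_E$ is the sum of the determinants of all subsums
with $J$ terms. So there is $E'\subset E$ with
\begin{equation}\label{eq:det}
\#E'\le J,\qquad\det Q_{E'}\ge(2N)^{-J}e^{-2(1-\alpha)F}.
\end{equation}

For each $p\in\cK(b,\alpha)$ choose such a subset $E'$ of
$E=\{s\in\Gamma:|p(s)-b(s)|\le1\}$. This splits $\cK(b,\alpha)$ into at most
$(N+1)^J$ groups. Let $p,p'$ be in the same group, and let $v$ be the
projection of $p-p'$ on $V$. Then $\|D^{-1}v\|^2\le4J$. The coefficients of
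$p-p'$ outside $A$ have modulus at most $2$, so $|v|\le2+2N$ on $E'$. Therefore
$v$ lies in the ellipsoid
$\mathcal E=\{v:\langle Q_{E'}v,v\rangle\le25N^2\}$.

Since $Q_{E'}\le2I$, this ellipsoid contains the unit ball. Take in each group
a maximal subset whose projections on $V$ are $1$-separated. The open balls of
radius $1/2$ around these projections are disjoint and lie in a translate of
$2\mathcal E$. Comparing volumes, there are at most
$(20N)^J(\det Q_{E'})^{-1/2}$ of them. The result follows from \eqref{eq:det}.
\end{proof}

\subsection{A finite-dimensional estimate}

\begin{proposition}\label{prop:finite}
Assume [H], where $a=0$ is also allowed, and let $\eta>0$. There are $C_0$ and
$M_0$ such that the following holds for $M\ge M_0$, with
$K=2\lceil C_0\log^2N\rceil$. For every $t\in\T$ and every nonrandom
$b:\Gamma\to\R$, the probability is at most $N^{-2}$ that
$\max_{|k|\le M}|\hat Z(k)|\le N$ and that some $p\in\cP_M$ satisfies both
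$e^K\le\max_k|\hat p(k)|\le e^N$ and
\begin{equation}\label{eq:many}
\#\{s\in\Gamma:|p(s)-b(s)|\le1\}+\#\{s\in\Gamma:|(Z*p)(s)|\le1\}\ge(1+\eta)N .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that the event occurs, with witness $p$. We first find a level at which
the large coefficients of $p$ are few compared with their total logarithmic
size. Put $\Phi(u)=\sum_k\log^+(e^{-u}|\hat p(k)|)$. This function is
nonincreasing, with $\Phi(0)\le N^2$ and $\Phi(K/2)\ge K/2\ge1$. So, for large
$M$, some integer $u\in[1,K/2]$ satisfies
\[
\Phi(u-1)\le N^{4/K}\Phi(u)\le(1+8K^{-1}\log N)\,\Phi(u).
\]
Define a profile by $m_k=\lceil\log^+(e^{-u}|\hat p(k)|)\rceil$. Then
$m_k\le N$ and $F\ge\Phi(u)$. Each $k\in A$ contributes $1$ to
$\Phi(u-1)-\Phi(u)$, so $J\le8K^{-1}F\log N$. Thus
\begin{equation}\label{eq:level}
F\ge K/2,\qquad J\log N\le4F/C_0 .
\end{equation}

Let $\alpha_1N$ and $\alpha_2N$ be the two cardinalities in \eqref{eq:many}.
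Then $e^{-u}p\in\cK(e^{-u}b,\alpha_1)$ and
$N^{-1}e^{-u}Z*p\in\cK(0,\alpha_2)$. Let $p_1$ and $p_2$ be their approximants
in the nonrandom sets given by Lemma~\ref{lem:count}. For $k\in A$ we have
\begin{equation}\label{eq:near}
|\hat Z(k)\hat p_1(k)-N\hat p_2(k)|\le2N,\qquad|\hat p_1(k)|\ge e^{m_k-1}-1 .
\end{equation}

Now fix $u$, $\alpha_1$, $\alpha_2$, the profile and the pair $(p_1,p_2)$. If
$m_k\ge2$, then \eqref{eq:near} confines $\xi(k)$ to a fixed disc of radius
$N^Ce^{-m_k}$. After enlarging $C$, this has probability at most
$(N^Ce^{-m_k})^2$ when $k\ne0$, and at most $N^Ce^{-m_k}$ when $k=0$. These
bounds hold trivially if $m_k=1$. Distinct pairs $\{k,-k\}$ are independent, so
\eqref{eq:near} holds on all of $A$ with probability at most $N^{CJ}e^{-F}$.

Since $\alpha_1+\alpha_2\ge1+\eta$, there are at most $N^{CJ}e^{(1-\eta)F}$
pairs $(p_1,p_2)$. For given $J\ge1$, there are at most $N^{CJ}$ choices of
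$u$, $\alpha_1$, $\alpha_2$ and the profile, as soon as $K\le N$. By
\eqref{eq:level} and $J\le F$, the probability of the event is at most
\[
\sum_{F\ge K/2}F\exp\{(4C/C_0-\eta)F\}.
\]
Take $C_0=8C/\eta$. The sum is then less than $N^{-2}$ for large $M$.
\end{proof}

To obtain the statement on circulant matrices made in the discussion, take
$d=1$, $a=0$, $\zeta=0$, $\sigma=1$ and $b=0$. The map
$p|_\Gamma\mapsto(Z*p)|_\Gamma$ is then a circulant matrix whose first row has
independent $\mathcal N(0,1/N)$ entries. Apply the proposition to a vector
supported on the selected columns, scaled so that $\max_k|\hat p(k)|=e^K$.

\subsection{Proof of Theorem~\ref{thm:smooth}}

From now on, constants may depend on $Z$.

\begin{proof}
(i) It is enough to treat fixed rational $\eta\le1$ and $L$. Put
$\delta_M=\exp(-\frac12\log^\theta M)$. Apply Proposition~\ref{prop:finite}
with $\eta/2$ in place of $\eta$ and with $b=-\beta^*/\delta_M$. Let $T_M$ be
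the random set of shifts $t$ for which its event occurs. That event is a closed
condition on $t$ and $(\hat Z(k))_{|k|\le M}$, and Fubini's theorem gives
$\mathbb E|T_M|\le N^{-2}$. Hence $|T_M|\to0$ almost surely. Fix an image for
which this and \eqref{eq:as} hold.

Let $v=\beta-\beta^*$ and let $v_M$ be its projection on $\cP_M$. For all large
$M$, uniformly over $\|\beta\|_{(\theta)}\le L$,
\[
|T_M|<\eta/4,\qquad\sup_k|\hat Z(k)|\le N,\qquad\|v\|_A\le\delta_Me^N,\qquad
\|v-v_M\|_A+\|Z*(v-v_M)\|_A\le\delta_M/2 .
\]
Suppose that $\Delta\le\delta_M\sqrt\eta/4$ for such an $M$, and put
$p=v_M/\delta_M$. On $\{\beta=0\}$ we have $|p-b|\le1$. By Chebyshev's
inequality, $|Z*v|\le\delta_M/2$ on a subset of $W$ of area at least
$|W|-\eta/4$, and there $|Z*p|\le1$. The areas of these two sets add up to at
least $1+3\eta/4$.

The left-hand side of \eqref{eq:many}, divided by $N$, is therefore a function
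of $t$ with values in $[0,2]$ and mean at least $1+3\eta/4$. It is at least
$1+\eta/2$ on a set of area at least $\eta/4$, hence at some $t\notin T_M$. It
follows that $\max_k|\hat p(k)|<e^K$, and so
\begin{equation}\label{eq:vM}
\|v\|_\infty\le(Ne^K+1)\delta_M\le\delta_M\exp(C\log^2M).
\end{equation}

If $\Delta=0$, let $M\to\infty$ and use $\theta>2$ to get $v=0$. If $\Delta$ is
positive and small, take the largest $M$ with $\Delta\le\delta_M\sqrt\eta/4$.
Then $\log^\theta M\le2|\log\Delta|$, and $\delta_M\le C\Delta$ because
$\delta_{M+1}/\delta_M\to1$. Thus \eqref{eq:vM} gives \eqref{eq:stab}. The
other values of $\Delta$ are covered by enlarging $C$, since $\|v\|_\infty$ is
bounded.

(ii) We argue by duality, and may assume $W\ne\emptyset$. Choose $s_0\in S$ and
a compact set $S_0\subset S\setminus\{s_0\}$ with $|S_0|>|\overline W|$. Take
$\varrho$ so small that $|W^{3\varrho}|<|S_0|$, and that $S_0^{3\varrho}$ and
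$\{s_0\}^{3\varrho}$ are disjoint subsets of $S$. Let $w$ be a bump of radius
$\varrho$.

The reflected image $\check Z=Z(-\,\cdot)$ satisfies [H]. Apply (i) to it, with
$\beta^*=0$, $\theta=3$ and $L=1$. The right-hand side of \eqref{eq:stab} is at
most $C\Delta^{1/2}$ for bounded $\Delta$. By homogeneity, every $v\in\cA_3$
supported in $W^{3\varrho}$ satisfies
\begin{equation}\label{eq:interp}
\|v\|_\infty^2\le C\|v\|_{(3)}\|\check Z*v\|_{L^2(S_0)} .
\end{equation}
We claim that
\begin{equation}\label{eq:dual}
\sup_k|\hat u(k)|e^{-\sqrt{|k|}}\le C\|\check Z*u\|_{L^2(S_0^\varrho)}
\qquad\text{for all }u\in C_c^\infty(W^{2\varrho}).
\end{equation}
Let $u\neq0$, let $k_0$ attain the supremum, and scale $u$ so that
$|\hat u(k_0)|=1$. Then $|\hat u(k)|\le\exp(\sqrt{|k\pm k_0|})$ for both signs.
Put $v=u*\{(\phi_{k_0}+\phi_{-k_0})w\}$. This function is supported in
$W^{3\varrho}$, and
\[
\hat v(k)=\{\hat w(k-k_0)+\hat w(k+k_0)\}\hat u(k).
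\]
Using $\log^3\jap k\le4\log^3\jap{k_0}+4\log^3\jap{k\pm k_0}$, we obtain
\[
\|v\|_\infty\ge|\hat v(k_0)|\ge1,\qquad
\|v\|_{(3)}\le C\exp(4\log^3\jap{k_0})\le Ce^{\sqrt{|k_0|}} .
\]
Moreover $\|\check Z*v\|_{L^2(S_0)}\le2\|\check Z*u\|_{L^2(S_0^\varrho)}$.
Substituting these bounds in \eqref{eq:interp} proves \eqref{eq:dual}.

Let $\varphi=w(\cdot-s_0)$. By \eqref{eq:dual} and the decay of $\hat w$,
\[
\Big|\int(Z*\varphi)\,u\Big|\le C\|\check Z*u\|_{L^2(S_0^\varrho)}
\qquad\text{for all }u\in C_c^\infty(W^{2\varrho}).
\]
The Hahn--Banach theorem gives $\gamma\in L^2(S_0^\varrho)$, extended by zero,
such that $\int(Z*\varphi)u=\int\gamma\,(\check Z*u)=\int(Z*\gamma)u$ for all
these $u$. Hence $Z*(\varphi-\gamma)=0$ almost everywhere on $W^{2\varrho}$.
The function $h=w*(\varphi-\gamma)$ is Gevrey, is supported in $S$, and
satisfies $Z*h=0$ on $W$. It is nonzero because $w*\varphi\neq0$ and $w*\gamma$
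have disjoint supports.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:closed}}

\begin{proof}
Let $w_i$ be a bump of radius $1/i$. Almost surely,
Theorem~\ref{thm:smooth}(i) holds for all the Gevrey functions $w_i*\beta^*$.
Let $W_i$ be the set of points at distance more than $1/i$ from
$\T\setminus W$. Then $Z*w_i*\beta=Z*w_i*\beta^*$ on $W_i$. Since $\supp\beta$
is closed and $W$ is open, $\area(w_i*\beta)\le|(\supp\beta)^{1/i}|<|W_i|$ for
large $i$. So $w_i*\beta=w_i*\beta^*$ for large $i$, and $\beta=\beta^*$.
\end{proof}

\section{Less smooth filters}

Multiplying a function by a rapidly oscillating density concentrates it on a
small set without changing its low frequencies. This device is classical in
correction and representation theorems of Menshov type \citep[see][for random
spectra]{ko}. We need the new high frequencies to be invisible on $W$. For this
we use rare patterns of small coefficients of $Z$, which are also the source of
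the small singular values found by \citet{ok}.

Translating $Z$ and $W$ together preserves [H], so we assume
$0\notin\overline W$. We fix a bump $w$ that vanishes on $W$, and write
$e_1=(1,0,\dots,0)$. We call $h$ \emph{invisible} if $\|h\|_A<\infty$ and
$Z*h=0$ on $W$.

\subsection{Invisible filters with prescribed coefficients}

\begin{lemma}\label{lem:plant}
Almost surely, the following holds for all large integers $R$, with
$Q=\exp(R^4)$. Let $A$ be a nonempty symmetric set of at most $R$ frequencies,
all with $|k|\le e^R$. For $k\in A$ and integers $0<|l|\le R$, let $c(k,l)$
satisfy $|c(k,l)|\le1$ and $c(-k,-l)=\overline{c(k,l)}$. Then there are an
integer $q\in[Q,2Q]$ and an invisible $h$ such that, with
$B=\{k+lqe_1:k\in A,\ 0<|l|\le R\}$,
\[
|\hat h(k+lqe_1)-c(k,l)|\le e^{-R}\ \text{ on }B,\qquad
|\hat h(j)|\le e^{-R}e^{-\sqrt{\dist(j,B)}}\ \text{ for }j\notin B .
\]
\end{lemma}

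\begin{proof}
Fix a set of at most $e^{3R}$ complex numbers, with moduli in $[e^{-2R},2]$,
that comes within $e^{-R}/2$ of every point of the unit disc. Round $c(k,l)$ to
this set for $l>0$, and extend by symmetry. This leaves at most $\exp(CR^3)$
pairs $(A,c)$. It suffices to treat each of them with accuracy $e^{-R}/2$ on
$B$.

Fix such a pair and an integer $q\in[Q,2Q]$. The map $(k,l)\mapsto k+lqe_1$ is
injective. Write $\delta(j)=\dist(j,B)$ and define
\[
\gamma=e^{-3R}Q^{-a}\,w\sum_{j\in B}\phi_j,\qquad z(j)=\jap j^a\hat\gamma(j),\qquad
\hat h(j)=z(j)/\xi(j).
\]
Then $h$ is real, and $Z*h=\gamma$ vanishes on $W$. We have $\jap j\ge Q/2$ on
$B$, and $\jap j\le3RQ\{1+\delta(j)\}$ everywhere. The properties of $\hat w$
give
\[
z(j)\ge2^{-a}e^{-3R}\ \text{ on }B,\qquad
0\le z(j)\le CR^ae^{-3R}e^{-2\sqrt{\delta(j)}}\ \text{ on }\Z^d .
\]
In particular, for large $R$ and $j=k+lqe_1\in B$, the modulus of $z(j)/c(k,l)$
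lies in $[e^{-4R},1]$.

Let $G_q$ be the event that
\begin{align}
|\xi(j)-z(j)/c(k,l)|&\le e^{-6R}&&\text{for all }j=k+lqe_1\in B,\label{eq:G1}\\
|\xi(j)|&\ge e^{-R}e^{-\sqrt{\delta(j)}}&&\text{whenever }0<\delta(j)\le e^R .\label{eq:G2}
\end{align}
If $\delta(j)>e^R$, the inequality in \eqref{eq:G2} follows from \eqref{eq:as}
and the bound on $\jap j$, for $R$ beyond a threshold that depends only on $Z$.
On $G_q$, and for such $R$, we thus have $|\hat h(j)-c(k,l)|\le4e^{-2R}$ on $B$
and $|\hat h(j)|\le CR^ae^{-2R}e^{-\sqrt{\delta(j)}}$ off $B$. These are the
required bounds. It remains to show that some $G_q$ occurs.

Condition \eqref{eq:G1} consists of at most $R^2$ independent conditions. Each
has probability at least $e^{-13R}$, because the densities of the $\xi(j)$,
$j\ne0$, are uniformly bounded below on the disc of radius $2$. Condition
\eqref{eq:G2} is independent of \eqref{eq:G1} and fails with probability at
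most $CR^2e^{-2R}$. Hence $\P(G_q)\ge\exp(-14R^3)$.

Let $q$ run over the multiples of $\lceil5e^R\rceil$ in $[Q,Q+Q/(2R)]$. There
are at least $\sqrt Q$ of them. The products $lq$, $1\le l\le R$, are all
distinct, so they are at least $5e^R$ apart. The event $G_q$ involves only
frequencies whose first coordinate is within $2e^R$ of some $\pm lq$. These
events are therefore independent. The probability that none of them occurs, for
at least one pair $(A,c)$, is at most
\[
\exp\{CR^3-\exp(R^4/2-14R^3)\}.
\]
This is summable in $R$, and the Borel--Cantelli lemma concludes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}

\begin{proof}
Fix an image for which \eqref{eq:as} and Lemma~\ref{lem:plant} hold. We may
assume $\|\beta^*\|_A\le1$ and $\varepsilon\le1$.

We first describe one correction. For $0<\mu\le1$, rescaling a fixed
one-dimensional bump gives a probability density $\psi_\mu$ on $\R/\Z$,
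supported in an arc of length $\mu$, with
$|\hat\psi_\mu(l)|\le C\exp(-|\mu l|^{2/3})$. If $R\ge\mu^{-4}$, then
$|\hat\psi_\mu(l)|\le Ce^{-\sqrt{|l|}}$ for $|l|\ge R$.

Call a trigonometric polynomial $b$ \emph{$R$-admissible} if $\|b\|_A\le1$ and
$b$ has at most $R$ frequencies, all with $|k|\le e^R$. For such a $b$, apply
Lemma~\ref{lem:plant} with $c(k,l)=\hat b(k)\hat\psi_\mu(l)$. This gives $q$
and an invisible $h$. Put $f(s)=b(s)\psi_\mu(qs_1)$. The Fourier coefficients
of $f$ are the numbers $\hat b(k)\hat\psi_\mu(l)$, placed at $k+lqe_1$ for
$l\in\Z$, and the terms with $l=0$ add up to $b$. For large $R\ge\mu^{-4}$ we
get
\begin{equation}\label{eq:step}
|\supp f|\le\mu,\qquad\|f\|_A\le C\mu^{-1}\|b\|_A,\qquad
\|b+h-f\|_A\le CR^2e^{-R}+\sum_{|l|>R}|\hat\psi_\mu(l)|\le e^{-R^{1/3}} .
\end{equation}

We now iterate, with $\mu_i=2^{-i}\varepsilon$ and $r_0=\beta^*$. At step
$i\ge1$ we choose an integer $R_i$ and an $R_i$-admissible polynomial $b_i$,
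obtained by restricting the Fourier series of $r_{i-1}$ to a finite symmetric
set. We let $h_i$ and $f_i$ be given by the correction with parameters
$(b_i,\mu_i,R_i)$, and we set $r_i=r_{i-1}+h_i-f_i$. Then
\begin{equation}\label{eq:rem}
r_i=\beta^*+\sum_{m\le i}(h_m-f_m),\qquad
\|r_i\|_A\le\|r_{i-1}-b_i\|_A+e^{-R_i^{1/3}},\qquad\|b_i\|_A\le\|r_{i-1}\|_A .
\end{equation}
Suppose that $\|r_i\|_A\to0$ and $\sum_i\|f_i\|_A<\infty$. Then
$\beta=\sum_if_i$ has area at most $\sum_i\mu_i=\varepsilon$. Since the $h_i$
are invisible, $Z*\beta=Z*\beta^*$ on $W$. It remains to choose $b_i$ and
$R_i$.

(i) Take $b_i$ with $\|r_{i-1}-b_i\|_A\le4^{-i}/2$. Then take $R_i$ so large
that $b_i$ is $R_i$-admissible, \eqref{eq:step} applies, and
$e^{-R_i^{1/3}}\le4^{-i}/2$. This gives $\|r_i\|_A\le4^{-i}$ and
$\|f_i\|_A\le C\varepsilon^{-1}2^{-i}$.

(ii) We now control the growth of $R_i$. Fix an integer $P\ge3d+3+2d/\nu$. Call
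a function $u$ \emph{$R$-simple} if, for every $U\ge R$, there is a symmetric
set of at most $U^P$ frequencies, all with $|k|\le\exp(U^5)$, outside which
$\sum|\hat u(k)|\le e^{-U}$. For large $R$, the following functions are
$R$-simple:
\begin{itemize}
\item $\beta^*$, by keeping the frequencies $|k|\le U^{2/\nu}$;
\item the function $h$ of a correction at level $R$, by keeping the frequencies
within distance $U^3$ of $B$;
\item the function $f$ of that correction, by keeping the frequencies
$k+lqe_1$ with $|l|\le U^3$.
\end{itemize}

Take $R_0$ large and $R_i=R_{i-1}^{P+1}$. We may assume that
$R_i\ge\mu_i^{-4}$ and $R_{i-1}\ge2i$ for all $i\geq1$. By \eqref{eq:rem},
$r_{i-1}$ is a sum of $2i-1$ functions that are $R_{i-1}$-simple. Let $b_i$ be
its restriction to the union of their frequency sets for $U=R_{i-1}$. This
union has at most $R_i$ elements, all with $|k|\le e^{R_i}$, and
$\|r_{i-1}-b_i\|_A\le(2i-1)e^{-R_{i-1}}$. By induction, $b_i$ is
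$R_i$-admissible and
\[
\|r_i\|_A\le2i\,e^{-R_{i-1}}\le1 .
\]

Put $\theta_0=1/\{8(P+1)^2\}$. A frequency $j=k+lqe_1$ of $f_i$ satisfies
$\jap j\le3\exp(R_i^4)\jap l$. Since $\theta_0\le1$, it follows that
$\exp(\log^{\theta_0}\jap j)\le C\jap l\exp(R_i^{4\theta_0})$. For $i\ge2$ we
have $R_i^{4\theta_0}=R_{i-2}^{1/2}$, and therefore
\[
\|f_i\|_{(\theta_0)}\le C\mu_i^{-2}\exp(R_i^{4\theta_0})\|b_i\|_A
\le C\varepsilon^{-2}\,i\,4^i\exp\big(R_{i-2}^{1/2}-R_{i-2}\big).
\]
The series $\sum_if_i$ thus converges in $\cA_{\theta_0}$. Its partial sums are
smooth and have closed supports of area at most $\varepsilon$, as stated after
the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}

\begin{proof}
Fix an image for which \eqref{eq:as} and Theorem~\ref{thm:smooth}(i) hold. Put
\[
f^*=Z*\beta^*,\qquad v=Z*(\tilde\beta_n-\beta^*),\qquad\Delta=\|v\|_{L^2(W)},\qquad
\pi_n=n^{-1}\sum_{s\in\mathbf X_n}\delta_s-\mathbf 1_We^{f^*}\dd s .
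\]
The functions $f^*$ and $v$ are bounded by a constant that depends only on $Z$
and $L$. So, for some $c>0$,
\[
n^{-1}\{\ell_n(\tilde\beta_n)-\ell_n(\beta^*)\}
=\int v\,\dd\pi_n-\int_We^{f^*}(e^v-1-v)\le\int v\,\dd\pi_n-c\Delta^2 .
\]

Let $M$ be the smallest integer with $\log^\theta M\ge2\log n$, and let $v_M$
be the projection of $v$ on $\cP_M$. Then $\|v-v_M\|_\infty\le1/n$ for large
$n$. Since $\theta>2$, the dimension $N$ of $\cP_M$ is $o(n\lambda_n)$. Let
$Y_n$ be the norm of the functional $p\mapsto\int p\,\dd\pi_n$ on $\cP_M$
equipped with the norm of $L^2(W)$. Applying \eqref{eq:var} to an orthonormal
basis gives $\mathbb EY_n^2\le CN/n$. The total variation of $\pi_n$ is
$O_\P(1)$. Hence
\[
\int v\,\dd\pi_n\le Y_n(\Delta+1/n)+O_\P(1/n)\le c\Delta^2/2+o_\P(\lambda_n).
\]
Because $\tilde\beta_n$ maximizes \eqref{eq:Qn}, we obtain
\[
c\Delta^2/2+\lambda_n\{\area(\tilde\beta_n)-\area(\beta^*)\}\le o_\P(\lambda_n).
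\]
Consequently
\begin{equation}\label{eq:basic}
\Delta^2=O_\P(\lambda_n),\qquad\area(\tilde\beta_n)\le\area(\beta^*)+o_\P(1).
\end{equation}

(i) Let $\eta=\{|W|-\area(\beta^*)\}/2$. With probability tending to one,
$\area(\tilde\beta_n)\le|W|-\eta$, so \eqref{eq:stab} applies. For each
$\varepsilon\in(0,1)$ and bounded $\Delta$, its right-hand side is
$O(\Delta^{1-\varepsilon})$. Since $\lambda_n=n^{-1+o(1)}$, the first part of
\eqref{eq:basic} gives the rate.

(ii) The set $\{\beta^*\ne0\}\setminus\{\tilde\beta_n\ne0\}$ is contained in
$\{0<|\beta^*|\le\|\tilde\beta_n-\beta^*\|_\infty\}$, whose area tends to $0$
in probability by (i). The area of the other set difference exceeds that of the
first by $\area(\tilde\beta_n)-\area(\beta^*)$, which is at most $o_\P(1)$ by
\eqref{eq:basic}.
\end{proof}

\end{document}
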